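# Low order terms for set cover and the complexity of small cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm approximates set cover on $n$ points within $\ln n-\ln\ln n+O(1)$, and its leading term is optimal unless P = NP. We find complexity assumptions that are both necessary and sufficient for hardness of the low order term. For every fixed $0<\alpha<1$, approximating set cover within $\ln n-(\ln n)^\alpha$ is equivalent, under deterministic polynomial time Turing reductions, to detecting cliques of size at most $\exp((\ln n)^\alpha)$ in $n$-vertex graphs. In randomized polynomial time, the ratio $\ln n-C\ln\ln n$ is achievable for every constant $C$ if and only if cliques of size $(\ln n)^C$ can be detected for every constant $C$. Hence the best ratio is $\ln n-\Theta(\ln\ln n)$ unless W[1] has randomized fixed parameter algorithms. We do not determine the constant multiplying $\ln\ln n$. The main tool is a low error two prover proof system for $k$-clique that, for $k\le\exp((\ln n)^\alpha)$, uses only $O(\log k+\log\log n)$ random bits.

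## 1 Introduction

An instance of *set cover* consists of $n$ points and a collection of subsets of them. We write opt for the least number of subsets whose union contains every point. In the *weighted* version the subsets have positive costs and opt is the least total cost. An algorithm *approximates* set cover within $\rho$ if it outputs a number between opt and $\rho\cdot\mathrm{opt}$. It does so *constructively* if it also outputs a cover of at most that cost. All ratios are meant for sufficiently large $n$.

Feige [10] showed that $\ln n$ is the threshold of efficient approximation, unless NP has slightly superpolynomial algorithms. His paper ends with two related concerns: how small the low order term can be made, and how weak the complexity assumption can be. For the leading term the answer is now complete, since a ratio of $(1-\epsilon)\ln n$ is achievable exactly when P = NP [9, 21]. No such answer can be expected from NP-hardness once the saving is $o(\ln n)$, because such savings are achievable in time $2^{n^{o(1)}}$ times a polynomial [8]. Hardness results in this range have used assumptions on the running time of SAT, which are not known to be necessary.

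We show that the right assumptions concern small cliques. For a function $\kappa$, let $\mathrm{Clique}[\kappa]$ be the problem of deciding, given an $n$-vertex graph and an integer $k\le\kappa(n)$, whether the graph has a clique of size $k$. Our results are as follows.

- For fixed $0<\alpha<1$, approximating set cover within $\ln n-(\ln n)^\alpha$ is polynomial time equivalent to $\mathrm{Clique}[\exp((\ln n)^\alpha)]$ (Theorem 11). The reductions are deterministic and use no complexity assumption.
- Randomized polynomial time algorithms can save every constant multiple of $\ln\ln n$ if and only if $\mathrm{Clique}[(\ln n)^C]\in\mathrm{BPP}$ for every $C$ (Theorem 12). In particular, the low order term of the greedy algorithm is optimal up to a constant factor unless W[1] has randomized fixed parameter algorithms.
- For fixed $0<\alpha<1$ and $k\le\exp((\ln n)^\alpha)$, constructively beating the ratio $1-1/e$ for max $k$-cover by a constant is equivalent to the first of these clique problems, under randomized reductions (Theorem 14).

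The equivalences have consequences that mention only set cover. Suppose that a polynomial time algorithm merely estimates the unweighted optimum within $\ln n-0.01\sqrt{\ln n}$. Then another one finds weighted covers within $\ln n-100\sqrt{\ln n}$.

### 1.1 Related work

Slavík [25] proved that the ratio of the greedy algorithm is $\ln n-\ln\ln n+\Theta(1)$. Logarithmic hardness is due to Lund and Yannakakis [20], and the leading constant to Feige [10]. Moshkovitz [21] and Dinur and Steurer [9] obtained this constant assuming only P ≠ NP.

For low order terms, Feige excluded the ratio $\ln n-c(\ln\ln n)^2$, for some $c$, assuming that NP does not have zero error algorithms of running time $2^{n^\eta}$ for some $\eta>0$. Hardness within $\ln n-O(\ln\ln n)$ has been derived from the Exponential Time Hypothesis (see [9, 13]). Cygan, Kowalik and Wykurz [8] traded running time for ratio by stopping the greedy algorithm early, and Cygan, Halldórsson and Kortsarz [7] gave matching conditional lower bounds for ratios $(1-\gamma)\ln n$. None of these lower bounds comes with a converse.

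A second line of work reduces clique to set cover with a small optimum; see [15]. Assuming FPT ≠ W[1], Lin, Ren, Sun and Wang [17] excluded polynomial time ratios $o(\log n/\log\log n)$ when the optimum is polylogarithmic. Lin and Zheng [18] and Guruswami and Ren [12] recently excluded nearly logarithmic ratios for all fixed parameter algorithms. Lin and Zheng also relate superconstant approximation to exact set cover on small universes. These results do not reach the leading term $\ln n$. Ours reach $\ln n-O(\ln\ln n)$ with a polylogarithmic optimum, but do not exclude all fixed parameter algorithms.

Cliques of logarithmic size were studied in the context of limited nondeterminism by Papadimitriou and Yannakakis [24] and by Feige and Kilian [11].

### 1.2 Overview

The reduction from set cover to clique is the easy direction. As in [8], we run the greedy algorithm until $u$ points remain. The remaining problem is a search for a clique of size $u$, and solving it saves about $\ln u$.

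For the other direction we use the framework of [10]. It turns a two prover proof system with $R$ random strings into a set cover instance with $N$ points and gap roughly $\ln N-O(\ln R)$. The error must be a small inverse power of $\ln N$. The answers must have $O(\log N)$ bits, because every answer becomes a subset.

Applying a general PCP theorem to an $n$-vertex graph gives $R\ge n$, which loses a constant fraction of $\ln N$. We need $R$ to be polynomial in the length $k\log n$ of the witness, so the graph cannot be part of what the provers encode. It may enter only through the acceptance predicate, as a table in which the verifier looks up entries. An address in this table already takes $\Theta(\log n)$ bits. An answer therefore has room for only a constant number of addresses, and we cannot reach the required error by repeating a constant error test.

We let the answer in a low degree test serve as the address. The pairs of vertices of the alleged clique are written along special lines of a polynomial $F$. The restriction of $F$ to *any* line is then an address in a low degree extension of the adjacency matrix. The entry found there is a low degree function of the line, and it vanishes on all special lines exactly when the vertices form a clique. The provers commit to a polynomial that vanishes on the special lines, and one lookup compares it with the true function. The ingredients come from algebraic proof systems [3, 5, 19]. The new point is that a single restriction is both tested and used as the address.

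Section 2 constructs the proof system, and Section 3 the partition systems. Section 4 gives the reduction to set cover. Section 5 gives the converse and the main theorems, and Section 6 treats max $k$-cover.

## 2 A two prover proof system for clique

In this section $G$ is a graph with $n$ vertices, and $n$ is sufficiently large.

The verifier picks one of $R$ random strings, which determines a question to each prover. Every question to the first prover has a set of *admissible* answers. The verifier accepts on random string $\omega$ if the first answer $\psi$ is admissible and the second answer equals $\pi_\omega(\psi)$, for a specified map $\pi_\omega$. The system is *regular* if each prover's question is uniformly distributed.

### 2.1 Low degree testing

Let $\mathbb F$ be a field of prime order $Q$. Degree means total degree, and the *agreement* of two functions is the fraction of points on which they are equal. Distinct polynomials of degree at most $d$ have agreement at most $d/Q$. By inclusion and exclusion, if $\beta\ge2\sqrt{d/Q}$ then at most $2/\beta$ such polynomials have agreement at least $\beta$ with a given function.

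A *line* is a pair $(a,b)\in\mathbb F^M\times\mathbb F^M$, viewed as the map $\tau\mapsto a+\tau b$. We use the following weak form of a theorem of Arora and Sudan [4]; see also [14].

**Theorem 1** *There is an absolute constant $c_0\ge1$ with the following property. Let $M\le d$, $0<\delta\le1/2$ and $Q\ge(d/\delta)^{c_0}$. Let $T:\mathbb F^M\to\mathbb F$, and assign to each line a univariate polynomial $f_{a,b}$ of degree at most $d$. If $\Pr_{a,b,\tau}[f_{a,b}(\tau)=T(a+\tau b)]\ge\delta$, then some polynomial of degree at most $d$ has agreement at least $\delta^{c_0}$ with $T$.*

Put $\theta=\delta^{c_0}$, and assume from now on that $Q\ge(d/\delta)^{c_1}$ for a sufficiently large absolute constant $c_1$. Let $\mathcal L(T)$ be the list of polynomials of degree at most $d$ whose agreement with $T$ is at least $\theta/4$. It has at most $\Lambda=8/\theta$ members. The next lemma is the usual list decoding form of Theorem 1.

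**Lemma 2** *In the setting of Theorem 1, the following event has probability at most $2\delta$: $f_{a,b}(\tau)=T(a+\tau b)$, but $f_{a,b}$ is not the restriction to $(a,b)$ of a polynomial of degree at most $d$ having agreement at least $\theta/2$ with $T$.*

**Proof:** Let $\mathcal L_0$ be the set of these polynomials, and let $E$ be the set of points at which $T$ agrees with one of them. Replace the values of $T$ on $E$ by independent random values. A fixed polynomial matches $\theta Q^M/2$ of the new values with probability at most $2^{-\theta Q^M/2}$, and there are at most $Q^{(d+1)^M}$ polynomials. So we can choose the new values such that no polynomial matches that many.

Outside $E$, every polynomial matches $T$ at fewer than $\theta Q^M/2$ points. The modified function thus has agreement below $\theta$ with every polynomial. By Theorem 1, the probability that $f_{a,b}(\tau)=T(a+\tau b)$ and $a+\tau b\notin E$ is less than $\delta$.

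If $f_{a,b}$ is not a restriction of a member of $\mathcal L_0$, it can agree with $T$ at a point of $E$ for at most $|\mathcal L_0|d\le\delta Q$ values of $\tau$. $\square$

We also need to read a polynomial at seven prescribed points $z_1,\dots,z_7\in\mathbb F^M$. Let $\gamma_0$ be the curve of degree at most 6 with $\gamma_0(i)=z_i$, and let $Y(\sigma)=\prod_{i=1}^7(\sigma-i)$. For uniform $u,u'\in\mathbb F^M$ put

$$\gamma(\sigma)=\gamma_0(\sigma)+Y(\sigma)(u+\sigma u').$$

A *random parameter* $\sigma$ is obtained by choosing a uniform element of $\mathbb F$ and replacing it by 0 if it lies in $\{1,\dots,7\}$. Thus $Y(\sigma)\ne0$, and $\gamma(\sigma)$ is uniform.

**Lemma 3** *Let $M<d$ and $T:\mathbb F^M\to\mathbb F$. Fix $z_1,\dots,z_7$, and assign to each $(u,u')$ a univariate polynomial $f$ of degree at most $d$. With probability at most $4\delta$ over $u,u',\sigma$, we have $f(\sigma)=T(\gamma(\sigma))$ while $f\neq\Pi\circ\gamma$ for all $\Pi\in\mathcal L(T)$.*

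**Proof:** Define $T^*(\sigma,v)=T(\gamma_0(\sigma)+Y(\sigma)v)$ on $\mathbb F^{M+1}$. A uniform line of $\mathbb F^{M+1}$ has a nonconstant first coordinate with probability $1-1/Q$. It is then a reparametrization of $\sigma\mapsto(\sigma,u+\sigma u')$ with $u,u'$ uniform. Apply Lemma 2 to $T^*$. Except with probability $2\delta/(1-1/Q)+7/Q\le4\delta$, the equality $f(\sigma)=T(\gamma(\sigma))$ implies that $f$ is the restriction to this line of a polynomial $P$ of degree at most $d$ with agreement at least $\theta/2$ with $T^*$.

Consider such a $P$. For at least $\theta Q/4-7$ values of $\sigma$, we have $Y(\sigma)\ne0$ and $P(\sigma,\cdot)$ has agreement at least $\theta/4$ with $T^*(\sigma,\cdot)$. For each of them the polynomial

$$y\mapsto P\bigl(\sigma,(y-\gamma_0(\sigma))/Y(\sigma)\bigr)$$

belongs to $\mathcal L(T)$. Some $\Pi\in\mathcal L(T)$ arises from at least $(\theta Q/4-7)/\Lambda>7d$ values of $\sigma$. The polynomial $P(\sigma,v)-\Pi(\gamma_0(\sigma)+Y(\sigma)v)$ has degree at most $7d$ in $\sigma$ and vanishes identically at all these values. It is therefore zero, and $f=\Pi\circ\gamma$. $\square$

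### 2.2 Encoding a clique

Fix constants $0<\alpha<1$ and $C\ge1$, and assume $2\le k\le\exp((\ln n)^\alpha)$. Implicit constants may depend on $\alpha$ and $C$. Set

$$L=\lceil\ln n\rceil,\qquad \ell=\lceil\ln n/\ln L\rceil,\qquad h=\lceil L^{(1-\alpha)/2}\rceil,\qquad d=24\ell,\qquad \delta=L^{-C}/9 .$$

Then $d\le L$. Let $Q$ be a prime between $(L/\delta)^{c_1}$ and twice that number. Let $H=\{0,\dots,h-1\}\subset\mathbb F$, and let $m$ be the least integer with $h^m\ge k^2$. Since $\ln Q=O(\ln h)$,

$$Q^m\le(kL)^{O(1)},\qquad mh=O(L^{(1+\alpha)/2})=o(\ell),\qquad Q^\ell\le n^{O(1)}. \tag{1}$$

Call the elements of $\{0,\dots,L-1\}^\ell$ *names*, and give the vertices distinct names. Let $A:\mathbb F^{2\ell}\to\mathbb F$ be the polynomial of degree less than $L$ in each variable that is 0 on pairs of names of adjacent vertices and 1 on all other pairs of names. It can be evaluated in time polynomial in $n$.

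Assign distinct points $x_{ij}\in H^m$ to the pairs $1\le i<j\le k$. The *special lines* of $\mathbb F^{m+1}$ are the lines $\tau\mapsto(x_{ij},\tau)$. A polynomial $F$ on $\mathbb F^{m+1}$ *encodes* the names $v_1,\dots,v_k$ if $\deg F\le3\ell$ and

$$\bigl(F(x_{ij},0),\dots,F(x_{ij},2\ell-1)\bigr)=(v_i,v_j)\quad\text{for all } i<j.$$

By interpolation and (1), every sequence of $k$ names has an encoding. For any polynomial $F$ define

$$V_F(a,b)=A\bigl(F(a),F(a+b),\dots,F(a+(2\ell-1)b)\bigr).$$

If $F$ is an encoding, then $\deg V_F\le6L^3$, and $V_F$ vanishes at all special lines if and only if the encoded names form a $k$-clique.

A *transcript* is a pair $(F,V)$ in which $F$ encodes some sequence of $k$ names, and $V$ is a polynomial in $(a,b)$ of degree at most $6L^3$ that vanishes at all special lines. This definition does not refer to the edges of $G$. If $G$ has a $k$-clique, some transcript has $V=V_F$. Otherwise every transcript has $V\ne V_F$.

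The next lemma is a standard arithmetization. Its test for vanishing on a grid follows [6], with the quotients packed into one polynomial as in [2].

**Lemma 4** *There are $r=O(m)$ and $M=6r+1$ for which the following can be computed in polynomial time: for each $\xi\in\mathbb F^{3r}$, points $z_1,\dots,z_5\in\mathbb F^M$ and a test on five field elements; and for each line $(a,b)$ of $\mathbb F^{m+1}$, points $z_6,z_7\in\mathbb F^M$. Say that $\Pi$ represents $(F,V)$ if $\Pi(z_6)=F(a)$ and $\Pi(z_7)=V(a,b)$ for every line. Then:*

1. *Every transcript is represented by a polynomial $\Pi$ of degree at most $\ell$ whose values at $z_1,\dots,z_5$ pass the test for every $\xi$.*
2. *A polynomial of degree at most $L$ that represents no transcript passes the test for at most an $L^3/Q$ fraction of the $\xi$.*

**Proof:** A circuit of $Q^{O(m)}$ NAND gates decides whether two tables of values form a transcript. Introduce an unknown $w(x)\in\mathbb F$ for every input bit and gate. Add unknowns that assemble each table entry from its bits, one bit at a time. Index all unknowns by points of $H^r$, where $r=O(m)$. Booleanity of the inputs, the gates, the assembly steps and acceptance are all expressed by equations

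$$e_1w(x)w(x')+e_2w(x)+e_3w(x')+e_4w(x'')+e_5=0,$$

with at most one equation for each triple $\xi=(x,x',x'')$. Give the unused triples zero coefficients, and extend each $e_i$ to a polynomial in $\xi$ of degree at most $3rh$.

For a polynomial $W$ on $\mathbb F^r$, let $P_W(\xi)$ be the left hand side with $W$ in place of $w$. Let $Z(\xi)$ be the vector with coordinates $Z_i(\xi)=\prod_{j\in H}(\xi_i-j)$. Given $\Pi$ on $\mathbb F\times\mathbb F^{3r}\times\mathbb F^{3r}$, put $W(x)=\Pi(0,(x,0,0),0)$ and $U(\xi,\zeta)=\Pi(1,\xi,\zeta)$. The test is

$$P_W(\xi)=U(\xi,Z(\xi))-U(\xi,0),$$

and it reads five values of $\Pi$. The points $z_6,z_7$ are those at which $W$ holds the table entries $F(a)$ and $V(a,b)$.

If $\deg\Pi\le L$, both sides have degree at most $L^3$ in $\xi$. If they are the same polynomial, then $P_W$ vanishes on $H^{3r}$, so $\Pi$ represents a transcript. This proves item 2.

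Given a transcript, extend the corresponding solution $w$ to a polynomial $W$ of degree at most $rh$. Then $P_W$ has degree at most $5rh$ and vanishes on $H^{3r}$. Successive division gives $P_W=\sum_iZ_iU_i$ with $\deg U_i<5rh$. The polynomial $\Pi(s,\xi,\zeta)=(1-s)W(x)+s\sum_i\zeta_iU_i(\xi)$ has degree at most $5rh+1\le\ell$, and proves item 1. $\square$

### 2.3 The proof system

The verifier chooses a uniform line $(a,b)$ of $\mathbb F^{m+1}$ and a uniform $\xi$. These determine $z_1,\dots,z_7$. It then chooses uniform $u,u'$, which determine the curve $\gamma$ through these points. Finally it chooses a uniform $\tau\in\mathbb F$ and a random parameter $\sigma$.

The first prover receives $(a,b,\xi,u,u')$ and answers with two univariate polynomials $f,f'$ of degree at most $d$. The answer is admissible if:

- $f'(1),\dots,f'(5)$ pass the test for $\xi$;
- $f'(6)=f(0)$;
- $f'(7)=A(f(0),\dots,f(2\ell-1))$.

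The second prover receives $(y,y')=(a+\tau b,\gamma(\sigma))$. The verifier accepts if the first answer is admissible and the second answer is $(f(\tau),f'(\sigma))$.

**Theorem 5** *Fix $0<\alpha<1$ and $C\ge1$. For $2\le k\le\exp((\ln n)^\alpha)$ the system above is regular and can be written down in time polynomial in $n$. It has $R\le(k\ln n)^{O(1)}$ random strings, and answers of $O(\log n)$ bits. If $G$ has a $k$-clique, the provers can make the verifier always accept. Otherwise the verifier accepts with probability at most $(\ln n)^{-C}$.*

**Proof:** The size bounds follow from (1). Since $Y(\sigma)\ne0$, the variables

$$a,\ b,\ \tau,\ \xi,\ \sigma,\ u',\ y' \tag{2}$$

are independent, $y'$ is uniform, and $u$ is determined by those other than $\tau$. In particular the system is regular.

If $G$ has a $k$-clique, take a transcript $(F,V_F)$ and its polynomial $\Pi$ from Lemma 4. The first prover sends the restrictions of $F$ to the line and of $\Pi$ to $\gamma$. The second prover sends $(F(y),\Pi(y'))$.

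Suppose now that $G$ has no $k$-clique. Fix strategies, and write the second prover's answer as $(T(y,y'),T'(y,y'))$. Put $\mathcal L_{y'}=\mathcal L(T(\cdot,y'))$ and $\mathcal L'_y=\mathcal L(T'(y,\cdot))$.

*Decoding.* Once $\xi,\sigma,u',y'$ are fixed, $f$ is a function of $(a,b)$, so Lemma 2 applies. Once $a,b,\xi,\tau$ are fixed, Lemma 3 applies to $f'$. Hence, except with probability $6\delta$, acceptance implies that $f$ is the restriction of some $F\in\mathcal L_{y'}$ and that $f'=\Pi\circ\gamma$ for some $\Pi\in\mathcal L'_y$.

*Removing the dependence on $y$.* The list $\mathcal L'_y$ depends on a point of the line at which the lookup is made, so we cannot yet treat that line as random. Call $\Pi$ *popular* if it lies in $\mathcal L'_y$ for at least a $\delta^2/\Lambda$ fraction of all $y$. There are at most $\Lambda^2/\delta^2$ popular polynomials.

Let $p$ be the probability that $f'=\Pi\circ\gamma$ for an unpopular $\Pi\in\mathcal L'_y$. Keep the first prover's question, choose an independent $\tilde\tau$, and put $\tilde y=a+\tilde\tau b$. By Cauchy–Schwarz, the event holds for both $y$ and $\tilde y$ with probability at least $p^2$. In that case one of the following occurs.

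- An unpopular member of $\mathcal L'_y$ lies in $\mathcal L'_{\tilde y}$. Given $\tau\ne\tilde\tau$, the points $y,\tilde y$ are independent and uniform. So this has probability at most $1/Q+\delta^2$.
- Two distinct polynomials, one from each list, agree at $\gamma(0)$. This point is uniform and independent of $(y,\tilde y)$. So this has probability at most $\Lambda^2d/Q$.

Thus $p^2\le3\delta^2$, and $p\le2\delta$.

*The lookup.* Fix $y'$, a polynomial $F\in\mathcal L_{y'}$ and a popular $\Pi$. By (2), $(a,b,\xi)$ is still uniform. We bound the probability that the restrictions of $F$ and $\Pi$ satisfy the three conditions of admissibility.

If $\Pi$ represents no transcript, the first condition holds with probability at most $L^3/Q$. Otherwise let $\Pi$ represent the transcript $(F^*,V^*)$. If $F\ne F^*$, the second condition says $F^*(a)=F(a)$, which has probability at most $d/Q$. If $F=F^*$, the third condition says $V^*(a,b)=V_{F^*}(a,b)$. These polynomials are distinct because $G$ has no $k$-clique, so the probability is at most $6L^3/Q$.

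Summing over at most $\Lambda^3/\delta^2$ pairs $(F,\Pi)$ gives at most $\delta$. Altogether the verifier accepts with probability at most $6\delta+2\delta+\delta=L^{-C}$. $\square$

## 3 Construction of partition systems

We describe the partition systems of [10] by listing, for each point, the part that contains it in every partition. Let $t$ be a sufficiently large power of 2, and let $q=t^6$.

**Definition 1** *A $(\Gamma,t)$ partition system is a list $\mathcal Z$ of functions from $\Gamma$ to $[q]$ with the following property. For every $\Gamma'\subseteq\Gamma$ of size at most $qt$ and every $\varphi:\Gamma'\to[q]$, some $z\in\mathcal Z$ differs from $\varphi$ at every element of $\Gamma'$.*

Below we assume $|\Gamma|\le t^{O(1)}$.

**Lemma 6** *A list of $e^tt^{O(1)}$ independent random functions is a $(\Gamma,t)$ partition system with probability at least $0.9$.*

**Proof:** One function avoids a given $\varphi$ with probability at least $(1-1/q)^{qt}\ge e^{-t-1}$. There are at most $(q|\Gamma|+1)^{qt}$ choices of $(\Gamma',\varphi)$. By the union bound, $\lceil e^{t+1}(qt\ln(q|\Gamma|+1)+3)\rceil$ functions suffice. $\square$

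The deterministic construction of Naor, Schulman and Srinivasan [22] is used in [10] with a constant number of parts. Here the number of parts grows, and we use a recursion in the style of Nisan's generator [23].

**Lemma 7** *A $(\Gamma,t)$ partition system of size $e^tt^{O(\log t)}$ can be constructed deterministically in time $e^{O(t)}$.*

**Proof:** Put $B=t^2$ and $\rho=1-(t+1)/B$. Then $\rho^B\ge e^{-t-3}$. A *box* is a product of subsets of $[q]$, each of density at least $\rho$.

Hash $\Gamma$ into $B$ buckets by a pairwise independent family of size $t^{O(1)}$. By Chebyshev's inequality, a given bucket receives more than $q(t+1)/B$ elements of $\Gamma'$ with probability at most $tB/q$. As $tB^2/q<1$, some hash function overloads no bucket. The values that $\varphi$ does not take on the respective buckets then form a box in $[q]^B$. So it suffices to construct a list that meets every box in $[q]^B$, and to compose its members with all the hash functions.

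Put $\eta=1/(4B)$ and $J=4/\eta^3=256q$. For $0\le i\le\log_2B$, let $v_i=\rho^{2^i}$ and $\eta_i=(2^i-1)\eta$, and let $M_i$ be the power of 2 with $J\le v_iM_i<2J$. We construct from a random seed a list of $M_i$ points of $[q]^{2^i}$ with the following property: for every box, with probability at least $1-\eta_i$, at least a $(1-\eta_i)v_i$ fraction of the list lies in the box.

For $i=0$, list each element of $[q]$ equally often. To pass from $i$ to $i+1$, take the Cartesian square of the list. Arrange it in $M_{i+1}$ rows of length $D=M_i^2/M_{i+1}$, which is a power of 2 between $J/2$ and $4J$. From row $j$ keep the entry in position $g(j)$. Here $g$ is a fresh random function whose values are uniform, and whose values at any two rows are within statistical distance $\eta^3/(2D^2)$ of a uniform pair.

Such a $g$ needs only $O(\log t)$ random bits. Regard the $O(t)$ bits of $j$ as the coefficients of a polynomial over a sufficiently large field of characteristic 2 and size $t^{O(1)}$. Evaluate it at a random point, apply a random affine map, and keep $\log_2D$ bits.

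Fix a box and apply the inductive property to its two halves. With probability at least $1-2\eta_i$, at least a $(1-2\eta_i)v_{i+1}$ fraction of the square lies in the box. The number of these entries that are kept then has mean $\mu\ge J/2$ and variance at most $\mu+\mu^2\eta^3/2\le\mu^2\eta^3$. It is below $(1-\eta)\mu$ with probability at most $\eta$. Since $\eta_{i+1}=2\eta_i+\eta$, the induction continues.

At the last level $\eta_i<1/4$, so the union of the lists over all seeds meets every box. There are $t^{O(\log t)}$ seeds, and each list has at most $2Je^{t+3}$ members. $\square$

## 4 The reduction to set cover

The construction follows [10]. As in [21], the many provers are obtained from a two prover system by grouping random strings that share their second question.

**Theorem 8** *For every $0<\alpha<1$ there is a constant $c$ with the following property. Given an $n$-vertex graph $G$ and $2\le k\le\exp((\ln n)^\alpha)$, a randomized polynomial time algorithm produces an integer $K\le(k\ln n)^c$ and an unweighted set cover instance with $N\ge n$ points and fewer than $N$ subsets, such that:*

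1. *If $G$ has a $k$-clique, then $\mathrm{opt}\le K$.*
2. *Otherwise, with probability at least $0.9$, $\ \mathrm{opt}>K(\ln N-c\ln k-c\ln\ln n)$.*

*A deterministic algorithm achieves the same with $c(\ln\ln n)^2$ in place of $c\ln\ln n$.*

**Proof:** Use Theorem 5 with $C=28$. Let $K$ be the number of questions to the first prover, and let $x(\omega)$ be that prover's question on random string $\omega$. Let $\Gamma=\mathbb F^2$ be the set of answers of the second prover.

There is one subset $S_{x,\psi}$ for each question $x$ and admissible answer $\psi$. Choose a power of two $t=\Theta(\ln n)$ such that $e^t$ exceeds both $n$ and the number of subsets. Take a $(\Gamma,t)$ partition system $\mathcal Z$ from Lemma 6 or Lemma 7, repeating members if necessary so that $|\mathcal Z|\ge e^t$.

The random strings that yield a given second question are $Q^e$ in number, for the same integer $e\ge1$. Identify them with $\mathbb F^e$. A *star* consists of a second question together with $w,w'\in\mathbb F^e$. Its strings are $\omega_i=w+iw'$ for $1\le i\le q$; note that $q<Q$. There are at most $R^2$ stars. In a uniform star each $\omega_i$ is uniform, and any two are independent given the second question.

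The points are the pairs of a star and a function $z\in\mathcal Z$. Such a point belongs to $S_{x,\psi}$ if for some $i$,

$$x(\omega_i)=x\quad\text{and}\quad z(\pi_{\omega_i}(\psi))=i.$$

If $G$ has a $k$-clique, take the $K$ subsets given by an always accepting strategy. In each star, the answers on all the $\omega_i$ are mapped to the same $\chi\in\Gamma$. The point with function $z$ is covered by the subset chosen for $x(\omega_{z(\chi)})$.

Suppose that $G$ has no $k$-clique and that $\mathcal Z$ is a partition system. Assume that there is a cover by at most $(t-1)K$ subsets. Let $\Psi_x$ be the set of answers $\psi$ for which $S_{x,\psi}$ is in the cover. Over a uniform star, $\sum_i|\Psi_{x(\omega_i)}|$ has mean at most $q(t-1)$. By Markov's inequality it is at most $qt$ for at least a $1/t$ fraction of the stars. Call these stars *light*.

In a light star, two of the sets $\pi_{\omega_i}(\Psi_{x(\omega_i)})$ must intersect. Otherwise let $\varphi$ equal $i$ on the $i$th set, and Definition 1 supplies an uncovered point. Hence for some fixed $i\ne j$, with probability at least $1/(tq^2)$ the star is light and its $i$th and $j$th sets intersect.

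This gives a strategy for the provers. The first answers $x$ with a random member of $\Psi_x$. The second chooses a random string $\omega'$ consistent with its question and a random $\psi'\in\Psi_{x(\omega')}$, and answers $\pi_{\omega'}(\psi')$. Either prover answers arbitrarily if its set is empty. The verifier's string and $\omega'$ are distributed as $(\omega_i,\omega_j)$. So the verifier accepts with probability at least

$$\frac1{tq^2}\cdot\frac1{(qt)^2}=t^{-27}>(\ln n)^{-28},$$

contradicting Theorem 5.

Thus $\mathrm{opt}>(t-1)K$. Finally, $\ln N\le2\ln R+\ln|\mathcal Z|$. Here $\ln R=O(\ln k+\ln\ln n)$, and $\ln|\mathcal Z|$ is $t+O(\ln t)$ by Lemma 6, or $t+O(\ln^2t)$ by Lemma 7. $\square$

In case 2 the instance may have no cover at all. This is easy to detect, and the reductions below then reject at once.

## 5 The converse reduction and the equivalences

**Lemma 9** *Consider $u$ points and a collection of subsets with costs in $\{1,\dots,u\}$. Finding a nonempty subcollection of cost at most $B$ that covers at least $E$ points reduces in polynomial time to finding a clique of size $u$.*

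**Proof:** The graph has one part for each point $j$. A vertex of part $j$ is a tuple $(S,i,b,e)$, where $S$ is a subset, $1\le i\le j$, $0\le b\le u^2$ and $0\le e\le u$. It says that point $j$ is assigned to $S$, that $S$ is paid for at position $i$, and that $b$ and $e$ are the running cost and coverage.

In part 1, keep only the vertices where $b$ is the cost of $S$ and $e$ is the indicator of $1\in S$. In part $u$, keep only those with $b\le B$ and $e\ge E$. Join $(S,i,b,e)$ in part $j$ to $(S',i',b',e')$ in part $j'>j$ if both of the following hold.

- If $i'=j$, then $S'=S$.
- If $j'=j+1$, then $e'-e$ is the indicator of $j'\in S'$, and $b'-b$ is the cost of $S'$ when $i'=j'$ and 0 otherwise.

A $u$-clique has one vertex in each part. Following the indices $i$ shows that each of its subsets is paid for, so these subsets form a solution. Conversely, given a solution, assign each point to one of its subsets, containing the point if possible. Letting $i$ be the first position at which that subset is used gives a clique. $\square$

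An algorithm that detects cliques also finds them, by deleting edges one at a time. We will also *pad* graphs with isolated vertices, which increases $n$ without changing the cliques of size at least 2.

**Proposition 10** *For $1\le u\le n$, weighted set cover can be constructively approximated within $\ln(n/u)+3$ in polynomial time, given an oracle for cliques of size at most $u$.*

**Proof:** Repeatedly choose a subset of least cost per newly covered point, until at most $u$ points remain [8]. A step that reduces the number of uncovered points from $n'$ to $n''$ costs at most $(1-n''/n')\,\mathrm{opt}$. So the last step costs at most opt, and the earlier steps together cost at most $\ln(n/u)\,\mathrm{opt}$.

For the remaining points, try every possibility for the largest cost $w$ in their optimal cover. Discard the more expensive subsets, and round the other costs up to multiples of $w/u$. Lemma 9 finds a cover of least rounded cost. For the correct $w$, its cost is at most $\mathrm{opt}+w\le2\,\mathrm{opt}$. $\square$

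We can now prove the main theorems.

**Theorem 11** *Fix $0<\alpha<1$ and positive constants $a,b$. The following problems are equivalent under deterministic polynomial time Turing reductions.*

1. *Approximating unweighted set cover within $\ln n-a(\ln n)^\alpha$.*
2. *Constructively approximating weighted set cover within $\ln n-b(\ln n)^\alpha$.*
3. $\mathrm{Clique}[\exp((\ln n)^\alpha)]$.

**Proof:** To reduce problem 2 to problem 3, use Proposition 10 with $u=\lceil\exp(b(\ln n)^\alpha+3)\rceil$. Pad each queried graph to at least $n^D$ vertices, where $D$ is a constant with $D^\alpha>b+1$. The queries are then instances of problem 3. Taking $b=a$ handles problem 1 as well.

Conversely, let $G$ have $n_0$ vertices and let $k\le\exp((\ln n_0)^\alpha)$. Pad $G$ to $n=n_0^D$ vertices, where $D\ge1$ is an integer with $cD^{-\alpha}\le a/2$, and $c$ is the constant of Theorem 8. For large $n$, the deterministic reduction loses

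$$c\ln k+c(\ln\ln n)^2\le a(\ln n)^\alpha\le a(\ln N)^\alpha .$$

So the answer to problem 1 is at most $K(\ln N-a(\ln N)^\alpha)$ exactly when $G$ has a $k$-clique. The same argument with $b$ in place of $a$ applies to problem 2. $\square$

**Theorem 12** *The following statements are equivalent.*

1. *For every $C$, unweighted set cover can be approximated within $\ln n-C\ln\ln n$ in randomized polynomial time.*
2. *For every $C$, weighted set cover can be constructively approximated within $\ln n-C\ln\ln n$ in randomized polynomial time.*
3. *For every $C$, $\ \mathrm{Clique}[(\ln n)^C]\in\mathrm{BPP}$.*

**Proof:** Statement 2 implies statement 1. Statement 3 implies statement 2 by Proposition 10 with $u=\lfloor(\ln n)^{C+1}\rfloor$, after padding the queried graphs to at least $n$ vertices and reducing the error by repetition.

Let $c$ be the constant of Theorem 8 for $\alpha=1/2$. For $k\le(\ln n)^C$ the randomized reduction loses at most $c(C+1)\ln\ln N$. So statement 1, with the constant $c(C+1)$, puts $\mathrm{Clique}[(\ln n)^C]$ in BPP. $\square$

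**Corollary 13** *There is an absolute constant $C$ for which the following hold.*

1. *Unless W[1] has randomized fixed parameter algorithms, set cover cannot be approximated within $\ln n-C\ln\ln n$ in randomized polynomial time.*
2. *Unless FPT = W[1], set cover cannot be approximated within $\ln n-C(\ln\ln n)^2$ in deterministic polynomial time.*

**Proof:** Take $C=2c$, with $c$ as in the last proof. By Theorem 8, either approximation yields a polynomial time algorithm of the same kind for $\mathrm{Clique}[\ln n]$. Padding a graph to at least $e^k$ vertices then solves the W[1]-complete $k$-clique problem in time $(n+e^k)^{O(1)}$. $\square$

Statement 3 of Theorem 12 also fails if, for some $\eta>0$, satisfiability of 3CNF formulas with $s$ clauses has no randomized algorithm of running time $2^{s^\eta}$. Indeed, the usual reduction asks for a clique of size $s$ in a graph with $3s$ vertices, and we may pad this graph to $\lceil\exp(s^{\eta/2})\rceil$ vertices. So Theorem 12 also covers hardness based on the running time of SAT.

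## 6 Max $k$-cover

In *max $k$-cover* the goal is to cover as many points as possible with $k$ subsets. Its threshold is $1-1/e$ [10]. When $k$ is small, crossing this threshold turns out to be the same problem as improving the low order term of set cover.

**Theorem 14** *Fix $0<\alpha<1$ and $0<\delta<1/e$. Consider instances of max $k$-cover with $n$ points, at most $n$ subsets and $k\le\exp((\ln n)^\alpha)$. Constructively approximating them within $1-1/e+\delta$ is equivalent to $\mathrm{Clique}[\exp((\ln n)^\alpha)]$ under randomized polynomial time Turing reductions.*

**Proof:** Given a clique instance, pad it so that the deterministic reduction of Theorem 8 gives $K\le\exp((\ln N)^\alpha)$. As in Proposition 12 of [10], apply the max $K$-cover algorithm repeatedly, each time deleting the covered points from all subsets. If there is a clique, each round leaves at most a $1/e-\delta$ fraction of the uncovered points. Hence $(1-\delta')\ln N+1$ rounds produce a cover, for a constant $\delta'>0$. If there is no clique, every cover has $(1-o(1))K\ln N$ subsets or more, and this cannot happen.

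For the converse we shrink the universe by sampling and colour coding, as in [1, 16]. Fix a small $\epsilon>0$. The greedy algorithm gives a value $v$ with $\mathrm{opt}/2\le v\le\mathrm{opt}$, where opt now denotes the maximum coverage. Put $u=\lceil3(k\ln n+4)/\epsilon^2\rceil$, and keep each point independently with probability $p=\min(1,u/v)$.

By the Chernoff bound, with probability at least $0.96$, the sampled coverage of every $k$ subsets is within $\epsilon p\cdot\mathrm{opt}$ of its expectation. An optimal solution then covers at most $4u$ sampled points. Colour the sampled points at random with $100u^2$ colours. With probability at least $0.92$, those covered by this solution get distinct colours.

Use Lemma 9 to find $k$ subsets that cover the most colours. They cover at least as many sampled points as the optimal solution, and hence at least $(1-2\epsilon)\mathrm{opt}$ original points. The cliques have size $100u^2\le\exp(3(\ln n)^\alpha)$, which is allowed after polynomial padding. $\square$

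## 7 Limitations and open questions

Theorem 12 says exactly when the best randomized ratio is $\ln n-\Theta(\ln\ln n)$. It does not give the coefficient of $\ln\ln n$. Our constant is large, and depends on the constant in Theorem 1.

At the scale $\ln\ln n$ our reduction is randomized. Randomness is used only in Lemma 6, so explicit partition systems of size $e^tt^{O(1)}$ would make Theorem 12 deterministic.

Theorem 8 requires $\ln k\le(\ln n)^\alpha$ for a fixed $\alpha<1$. The case $\alpha=1$ of Theorem 11, with $a,b<1$, is the NP-hardness result of [9, 21]. We leave open the savings that lie in between, such as $\ln n/\ln\ln n$.

Finally, the number of questions in Theorem 5 is polylogarithmic in $n$ even when $k$ is constant. Making it depend on $k$ alone, even with constant error, would derive the Parameterized Inapproximability Hypothesis from FPT ≠ W[1]. Our method does not do this, because the degree of $A$ grows with $n$.

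## References

[1] N. Alon, R. Yuster, U. Zwick. "Color-coding". *JACM* 42, 1995.

[2] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, S. V. Willumsgaard. "Ideals, Macaulay bases, and PCPs". Preprint, 2025.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. "Proof verification and the hardness of approximation problems". *JACM* 45, 1998.

[4] S. Arora, M. Sudan. "Improved low-degree testing and its applications". *Combinatorica* 23, 2003.

[5] L. Babai, L. Fortnow, L. Levin, M. Szegedy. "Checking computations in polylogarithmic time". *STOC*, 1991.

[6] E. Ben-Sasson, M. Sudan. "Short PCPs with polylog query complexity". *SIAM J. Comput.* 38, 2008.

[7] M. Cygan, M. Halldórsson, G. Kortsarz. "Tight bounds on subexponential time approximation of set cover and related problems". arXiv:2008.05374.

[8] M. Cygan, Ł. Kowalik, M. Wykurz. "Exponential-time approximation of weighted set cover". *Inform. Process. Lett.* 109, 2009.

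[9] I. Dinur, D. Steurer. "Analytical approach to parallel repetition". *STOC*, 2014.

[10] U. Feige. "A threshold of ln n for approximating set cover". *JACM* 45, 1998. Numbering refers to the manuscript of April 2, 1998.

[11] U. Feige, J. Kilian. "On limited versus polynomial nondeterminism". *Chicago J. Theoret. Comput. Sci.*, 1997.

[12] V. Guruswami, X. Ren. "Almost optimal FPT inapproximability for k-SetCover". arXiv:2609.19685.

[13] D. Harris. "Tighter inapproximability for set cover". arXiv:1612.01610.

[14] P. Harsha, M. Kumar, R. Saptharishi, M. Sudan. "An improved line-point low-degree test". *FOCS*, 2024.

[15] Karthik C. S., B. Laekhanukit, P. Manurangsi. "On the parameterized complexity of approximating dominating set". *JACM* 66, 2019.

[16] Karthik C. S., E. Lee, P. Manurangsi. "On equivalence of parameterized inapproximability of k-median, k-max-coverage, and 2-CSP". *IPEC*, 2024.

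[17] B. Lin, X. Ren, Y. Sun, X. Wang. "Constant approximating parameterized k-SetCover is W[2]-hard". *SODA*, 2023.

[18] B. Lin, X. Zheng. "Near-logarithmic inapproximability of parameterized set cover". arXiv:2609.19623.

[19] C. Lund, L. Fortnow, H. Karloff, N. Nisan. "Algebraic methods for interactive proof systems". *JACM* 39, 1992.

[20] C. Lund, M. Yannakakis. "On the hardness of approximating minimization problems". *JACM* 41, 1994.

[21] D. Moshkovitz. "The projection games conjecture and the NP-hardness of ln n-approximating set-cover". *Theory of Computing* 11, 2015.

[22] M. Naor, L. Schulman, A. Srinivasan. "Splitters and near-optimal derandomization". *FOCS*, 1995.

[23] N. Nisan. "Pseudorandom generators for space-bounded computation". *Combinatorica* 12, 1992.

[24] C. Papadimitriou, M. Yannakakis. "On limited nondeterminism and the complexity of the V-C dimension". *JCSS* 53, 1996.

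[25] P. Slavík. "A tight analysis of the greedy algorithm for set cover". *J. Algorithms* 25, 1997.
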